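# Exhaustive rigid alignment at high accuracy is equivalent to batched matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive rigid alignment requires the inner products of two arrays of side length $O(n)$ over a full grid of rotations and all shifts of at most $W$ pixels. We study this task for two images, for an image and the projections of a volume, and for two volumes. Up to logarithmic factors, the standard methods cost $\min(n^2W^2,n^3)$, $\min(n^4W^2,n^5)$ and $\min(n^4W^3,n^6)$, respectively. We reduce each task to an explicit batch of independent matrix products. With schoolbook multiplication the costs become $n^2W$, $n^4+n^3W^2$ and $n^4W+n^3W^3$. With fast multiplication they are $n^{o(1)}$ per pose once $W\ge n^{2/3}$, $n^{0.08}$ and $n^{0.12}$. Conversely, any alignment algorithm that reaches every inverse-polynomial accuracy evaluates the same batch to such accuracy, at nearly the same cost. For the exact version of the problem, in which the Fourier transforms and the translation kernel are polynomials, we prove matching unconditional bounds. For two images and $W=n^w$, its exponent is $1+\omega(w,1-w,w)$, where $\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix multiplication. All counts refer to exact complex arithmetic with precomputed constants.

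## 1. Introduction

Much of the computing time in electron cryomicroscopy (cryo-EM) goes into rigid alignment. Images are compared with images during classification and with projections of a volume during reconstruction. Volumes are compared with volumes in subtomogram averaging. In each case the basic quantity is an inner product, viewed as a function of the *pose*, that is, a rotation and a shift. Bayesian methods integrate over poses, and so need this function on a whole grid [2].

Rangan, Spivak, Andén and Barnett [1] exploited an asymmetry in this problem. The rotation is arbitrary, but particles are roughly centered, so the shift can be limited to $W$ pixels, with $W$ possibly far below the side length $n$. Their factorization of the translation kernel (FTK) uses this to accelerate image alignment. They also described why it does not carry over to volumes [1, §7.2]. Here we ask how the cost really depends on $n$ and $W$, in all three settings.

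**Exhaustive methods.** We omit logarithmic factors in this introduction. Looping over rotations and treating shifts by FFT costs $n^3$ for images and $n^6$ for volumes [3, 4]. Looping over shifts and treating rotations by harmonic analysis costs $n^2$ per shift for images and $n^4$ per shift for volumes [3, 5]. The count $n^4$ also appears in recent work on rotational search [6].

FTK uses about $W^2$ singular functions of the translation kernel, at a cost of $n^2$ each, so its gain is on sub-pixel grids. Projection matching repeats an image method for $n^2$ viewing directions [7]. Five-dimensional FFTs for volumes [8] generate $n^5$ samples for each shift length.

**Optimization and compression.** Branch-and-bound [9] and frequency-marched Newton iteration [10] look for the best pose while visiting only part of the grid. Other methods compress the data [11] or the templates [12] by a singular value decomposition. Their savings depend on the input, whereas our bounds hold for all inputs.

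**Our approach.** A short shift is local in two senses. Its kernel varies little across $n/W$ neighboring frequency shells, and it changes the angular degree by only $O(W)$. FTK turns both facts into a rank bound, and then passes through the data once per term. We keep them separate. The first lets us sum products of harmonic coefficients in groups of $n/W$ before any shift is applied. The second tells us which of these sums are needed. They are the entries of the matrix products in Table 1.

| Geometry | Poses | Best of the two loops and FTK | This paper, schoolbook products | Equivalent batch |
|---|---|---|---|---|
| image–image | $nW^2$ | $\min(n^2W^2,n^3)$ | $n^2W$ | $n\times\langle W,n/W,W\rangle$ |
| image–volume | $n^3W^2$ | $\min(n^4W^2,n^5)$ | $n^4+n^3W^2$ | $W\times\langle n,n/W,n^2\rangle$ |
| volume–volume | $n^3W^3$ | $\min(n^4W^3,n^6)$ | $n^4W+n^3W^3$ | $n\times\langle nW,n/W,nW\rangle$ |

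*Table 1. Costs for one pair. Here $t\times\langle a,b,c\rangle$ denotes $t$ independent products of an $a\times b$ matrix by a $b\times c$ matrix.*

Even with schoolbook products, projection matching with shifts of up to $\sqrt n$ pixels costs $n^4$, the standard cost with no shifts at all. Volume alignment becomes faster by a factor $W^2$ in the same range, which removes the obstacle described in [1].

We then show that these products cannot be avoided. Arbitrary matrices can be encoded in the arrays, and their products decoded from accurate inner products. For the exact version of the problem, with $W=n^w$, the three exponents are therefore

$$1+\omega(w,1-w,w),\qquad \max\{3+2w,\ w+\omega(1,1-w,2)\},\qquad \max\{3+3w,\ 1+\omega(1+w,1-w,1+w)\}.$$

For pixel arrays the same exponents are attained. Lowering one of them at every inverse-polynomial accuracy would give an approximate matrix multiplication algorithm with a smaller exponent than any exact one.

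Several ingredients are known. Our radial step is Stockham's sectioned correlation [13]. For rotations alone, the matrix products are visible in the formulas of [5]. The bound $n^2W$ by itself could also be reached by applying a fast Hankel transform to the radial sums of [1]. Embedding matrix products in a group convolution is the idea of Cohn and Umans [14], and the passage from a batch to a single product is due to Schönhage [15]. To our knowledge, the three-dimensional algorithms with shifts and the three equivalences are new.

Section 2 defines the problems, and Section 3 separates their radial and angular parts. Section 4 gives the algorithm and Section 5 the converse. Section 6 derives the exponents. Sections 7 and 8 contain extensions and concluding remarks.

## 2. Problem setup and Fourier representation

We label the geometries by $(p,d)=(2,2),(2,3),(3,3)$. The complex array $A$ is indexed by $x\in\mathbb Z^p$ with $|x|_\infty\le n$, and $B$ is indexed likewise in $\mathbb Z^d$. We write $\|A\|$ for the Euclidean norm, $z^*$ for the complex conjugate, and $\hat A(k)=\sum_xA_xe^{-ik\cdot x}$. When $(p,d)=(2,3)$, we identify $\mathbb R^2$ with the plane $k_3=0$.

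For $R\in SO(d)$, define

$$\mathcal T(P,f,g;R)=\int_{k\in\mathbb R^p,\ |k|\le\pi}P(k)\,f(k)\,g(Rk)\,dk. \tag{1}$$

The inner product at shift $\delta$ and rotation $R$ is

$$X(\delta,R)=\mathcal T(e^{-i\delta\cdot k},\hat A,\hat B^*;R). \tag{2}$$

For two images this is the bandlimited inner product of [1], in pixel units. For $(2,3)$ it compares $A$ with a projection of $B$, by the Fourier slice theorem. We regard the entries of $A$ and $B^*$ as the inputs, so that $X$ is bilinear.

The rotation grid $\mathcal G$ consists of the $n$ angles ($d=2$), or the $n^3$ triples of Euler angles ($d=3$), that are multiples of $2\pi/n$. Refining it by a constant factor changes none of our results.

On the unit circle and sphere, $du$ is the uniform probability measure and $Y_\sigma$ are the orthonormal harmonics. These are $Y_q=e^{iq\psi}$, of degree $|q|$, on the circle, and $Y_{lm}$, of degree $l$, on the sphere.

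### 2.1. Two versions of the problem

Let $n\ge2$, $1\le W\le n$ and $0<\epsilon\le1/2$. As in [1], we allow many arrays on each side.

**Pixel problem.** Given $I$ arrays $A$ and $J$ arrays $B$, compute $X(\delta,R)$ to within $\epsilon\|A\|\|B\|$ for every pair, every $R\in\mathcal G$, and every $\delta\in\mathbb Z^p$ with $|\delta|_\infty\le W$.

On the frequency ball, $\hat A$ and $\hat B^*$ are exponentially close to polynomials of degree $O(n)$. The translation kernel is similarly close to a polynomial of degree $O(W)$. This suggests an exact version.

**Moment problem.** Given $I$ polynomials $f$ on $\mathbb R^p$ and $J$ polynomials $g$ on $\mathbb R^d$, all of degree at most $n$, compute (1) exactly for every pair, every $R\in\mathcal G$, and every

$$P(k)=|k|^{\lambda+2j}\,Y_\sigma(k/|k|),\qquad \lambda=\deg\sigma,\quad j\ge0,\quad\lambda+2j\le W.$$

These $P$ form a basis of the polynomials of degree at most $W$. Up to a change of basis, the outputs are thus the Taylor coefficients of the inner product in $\delta$ through order $W$. The inputs are given by their values on the polar grid of Section 3.1. Our lower bound holds for any linear encoding of them.

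In both problems the number of inputs and outputs is of order

$$S=In^p+Jn^d+IJW^p|\mathcal G|.$$

### 2.2. Cost model and matrix products

An algorithm is a straight-line program of complex additions, subtractions and multiplications. Each operation, input and output costs one unit. Constants that do not depend on the data are free, like the planning stage in [1]. The notation $\tilde O$ hides fixed powers of $\log(n/\epsilon)$, or of $\log n$ for the moment problem.

Let $\omega(a,b,c)$ be the infimum of the $e$ for which $\langle N^a,N^b,N^c\rangle$ can be computed in $O(N^e)$ operations, and let $\omega=\omega(1,1,1)$. This function is symmetric and homogeneous. It is unchanged if we measure tensor rank, or if we allow only fixed bilinear schemes applied recursively [16, 17].

Our batch of products is

$$\mathcal B=t\times\langle In_1,\lceil n/W\rceil,Jn_2\rangle,\qquad
(t,n_1,n_2)=\begin{cases}(n,W,W)&\text{for }(2,2),\\(W,n,n^2)&\text{for }(2,3),\\(n,nW,nW)&\text{for }(3,3).\end{cases} \tag{3}$$

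Its factors and results have $O(S)$ entries in total.

### 2.3. Fast transforms

We use three standard families of linear algorithms.

**(F1) Nonuniform FFT** [18, 19]. Take $N_1$ points $k_z\in[-\pi,\pi]^d$ and $N_2$ points $x\in[-s,s]^d$, with $s\ge1$. All sums $\sum_zc_ze^{\pm ik_z\cdot x}$ can be computed to within $\epsilon\|c\|_1$ in $\tilde O(s^d+N_1+N_2)$ operations. The same holds for the transposed sums.

**(F2) Polynomial transforms** [20]. Let $G_0,\dots,G_{K-1}$ be polynomials with $\deg G_j=j$ that satisfy a three-term recurrence. For any $K$ points $z_i$, the matrix $(G_j(z_i))$ and its transpose can be applied in $O(K\log^2(2K))$ operations. This includes $G_j(z)=z^j$.

**(F3) Harmonic transforms** [21, 22]. For functions of degree at most $Q$ on the circle, the sphere or $SO(3)$, there is an equiangular quadrature rule with $O(Q)$, $O(Q^2)$ or $O(Q^3)$ nodes that is exact for products of two such functions. FFTs and (F2) convert between the values at these nodes, the harmonic coefficients, and the coefficients as a trigonometric polynomial in the angles. The conversions are exact, and their cost is linear up to logarithms.

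## 3. Harmonic decomposition

In this section $f$ and $g$ are polynomials of degree at most $Q$, and $P$ has degree at most $L$, where $1\le L\le Q$.

### 3.1. Radial discretization

Put $h=\lceil7Q/L\rceil$, $M=Lh$ and $r(\theta)=\frac\pi2(1+\cos\theta)$. The polar grid has radii $r_j=r(\theta_j)$, where $\theta_j=2\pi j/M$ for $0\le j<M$. Each shell carries the angular nodes of (F3).

Along a ray, the integrand of (1) is a trigonometric polynomial in $\theta$ of degree at most $2Q+L<M/2$. Integrating its interpolation formula gives bounded weights $w_j$ such that

$$\mathcal T(P,f,g;R)=\sum_jw_j\int P(r_ju)\,f(r_ju)\,g(r_jRu)\,du. \tag{4}$$

The next lemma replaces these $M$ shells by $3L$ shells, each carrying an inner product of length $h$.

**Lemma 1.** *Let $\phi_\nu=2\pi\nu/(3L)$ and $\rho_\nu=r(\phi_\nu)$ for $0\le\nu<3L$. There are linear maps $(f_j)\mapsto(\tilde f_{\nu s})$ and $(g_j)\mapsto(\tilde g_{\nu s})$ on $\mathbb C^M$, each costing $O(M\log M)$, such that*

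$$\sum_jP(r_j)f_jg_j=\sum_\nu P(\rho_\nu)\sum_{s=0}^{h-1}\tilde f_{\nu s}\tilde g_{\nu s}$$

*for every univariate polynomial $P$ of degree at most $L$.*

**Proof.** Write $f_j=\sum_{m=0}^{M-1}f^\circ_me^{im\theta_j}$, and put $g^\circ_m=\sum_jg_je^{im\theta_j}$ for $m\in\mathbb Z$. Define

$$\tilde f_{\nu s}=\sum_{m=0}^{L-1}f^\circ_{sL+m}e^{im\phi_\nu},\qquad
\tilde g_{\nu s}=\frac1{3L}\sum_{m'=-L}^{2L-1}g^\circ_{sL+m'}e^{-im'\phi_\nu}.$$

These are computed by FFTs. If $|\mu|\le L$, then $m+\mu$ and $m'$ both lie in $[-L,2L-1]$, so they are congruent modulo $3L$ only when they are equal. Hence

$$\sum_\nu e^{i\mu\phi_\nu}\sum_s\tilde f_{\nu s}\tilde g_{\nu s}
=\sum_{m=0}^{M-1}f^\circ_mg^\circ_{m+\mu}
=\sum_je^{i\mu\theta_j}f_jg_j.$$

The function $P(r(\theta))$ is a linear combination of the $e^{i\mu\theta}$ with $|\mu|\le L$. □

Apply the lemma to $f_j=w_jf(r_ju)$ and $g_j=g(r_jv)$, and expand

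$$\tilde f_{\nu s}(u)=\sum_\sigma U_\nu[\sigma,s]\,Y_\sigma(u)^*,\qquad
\tilde g_{\nu s}(v)=\sum_\tau V_\nu[\tau,s]\,Y_\tau(v).$$

We identify a matrix $C$ with the kernel $C(u,v)=\sum C[\sigma,\tau]\,Y_\sigma(u)^*Y_\tau(v)$. Then (4) becomes

$$\mathcal T(P,f,g;R)=\sum_\nu\int P(\rho_\nu u)\,C_\nu(u,Ru)\,du,\qquad C_\nu=U_\nu V_\nu^{\mathsf T}. \tag{5}$$

### 3.2. Angular moments

The *angular moments* of a kernel $C$ are the functions

$$Z_\sigma(R)=\int Y_\sigma(u)\,C(u,Ru)\,du.$$

Formula (5) involves only those with $\deg\sigma\le L$.

Define the Wigner functions by $Y_{lm}(Ru)=\sum_{m'}D^l_{mm'}(R)Y_{lm'}(u)$. On the equator, write $Y_{lm}=y_{lm}e^{im\psi}$. Substitution gives, in the three geometries,

$$Z_\mu(\gamma)=\sum_qC[q+\mu,q]\,e^{iq\gamma}, \tag{6}$$

$$Z_\mu(R)=\sum_{l,m,m'}y_{lm'}\,C[m'+\mu,\,lm]\,D^l_{mm'}(R), \tag{7}$$

$$Z_{\lambda\mu}(R)=\sum_{l,m,m'}\Big(\int Y_{\lambda\mu}Y_{lm'}F_{lm}\,du\Big)D^l_{mm'}(R),\qquad
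F_{lm}=\sum_{l',m''}C[l'm'',lm]\,Y_{l'm''}^*. \tag{8}$$

In (6), $\gamma$ is the rotation angle. In (8), the product $Y_{\lambda\mu}Y_{lm'}$ contains only degrees within $\lambda$ of $l$. Thus, when $p=d$, we need only the entries of $C$ whose row and column degrees differ by at most $L$.

## 4. Fast computation of multiple inner products

### 4.1. The algorithm

For the moment problem, take $Q=n$ and $L=W$. For the pixel problem, take

$$K=\lceil C_0\log(n/\epsilon)\rceil,\qquad Q=41n+K,\qquad L=41W+K,$$

where $C_0$ is a large absolute constant. In that case we first sample $f=\hat A$ and $g=\hat B^*$ on the polar grid by (F1). All nonuniform FFTs use tolerance $e^{-K}$.

**[Step 1]** For each array, expand every shell in harmonics. Apply Lemma 1 to each harmonic coefficient to obtain $U_\nu$ or $V_\nu$.

**[Step 2]** For each pair and each $\nu$, form the entries of $C_\nu=U_\nu V_\nu^{\mathsf T}$ needed in Section 3.2.

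**[Step 3]** Let $Z_{\nu,\sigma}$ denote the angular moments of $C_\nu$. For $\deg\sigma\le L$, find their coefficients from (6), (7) or (8), and evaluate them on $\mathcal G$.

**[Step 4]** Treat each $R\in\mathcal G$ separately. For the moment problem, compute the outputs $\sum_\nu\rho_\nu^{\lambda+2j}Z_{\nu,\sigma}(R)$ by (F2).

For the pixel problem, evaluate $H_\nu=\sum_{\deg\sigma\le L}Z_{\nu,\sigma}(R)Y_\sigma^*$ at the nodes of (F3) for degree $L$. Replacing $C_\nu(u,Ru)$ by $H_\nu(u)$ leaves (5) unchanged, and the quadrature is then exact. This gives a rule

$$\mathcal T(P,f,g;R)=\sum_zc_z(R)\,P(k_z) \tag{9}$$

with $O(L^p)$ nodes $k_z$, valid for polynomials of the degrees in Section 3. Apply it to $P=e^{-i\delta\cdot k}$, for all shifts at once, by (F1).

### 4.2. Cost and error analysis

**Theorem 1.** *In each geometry, the pixel problem and the moment problem can be solved with $\tilde O(1)$ evaluations of the batch $\mathcal B$ and $\tilde O(S)$ further operations. In the pixel problem, any $N$ additional prescribed real shifts with $|\delta|_\infty\le W$ cost $\tilde O(IJN|\mathcal G|)$.*

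**Proof.** We have $Q=\tilde O(n)$ and $W\le L=\tilde O(W)$. Sampling and Step 1 cost $\tilde O(IQ^p+JQ^d)$.

In Step 2, stack the matrices $U_\nu$ of all $I$ arrays, and likewise the $V_\nu$. If $p=d$, cut the degrees into $O(Q/L)$ intervals of length $L$. Only equal or adjacent intervals interact. An interval contains $O(L)$ harmonics on the circle and $O(QL)$ on the sphere. Counting over all $\nu$, we get $O(Q)$ products of shape

$$\langle O(IL),h,O(JL)\rangle\quad\text{or}\quad\langle O(IQL),h,O(JQL)\rangle.$$

For $(2,3)$ there are $3L$ products of shape $\langle O(IQ),h,O(JQ^2)\rangle$. In each case, subdividing the matrices gives $\tilde O(1)$ copies of (3).

Step 3 treats $O(L^p)$ functions per pair. Once its coefficients are known, each is evaluated in $\tilde O(|\mathcal G|)$ operations by (F3) and an FFT. In (6) and (7) the coefficients are read off directly. In (8) we apply Lemma 2 below to each of the $O(LQ^2)$ triples $(\nu,l,m)$, at a total cost of $\tilde O(Q^3L^3)$. Step 4 costs $\tilde O(L^p+N)$ per pair and rotation. This proves the operation count.

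The algorithm is exact for the moment problem. For the pixel problem, note that $|k\cdot x|\le\sqrt3\pi s$ when $|k|\le\pi$ and $|x|_\infty\le s$. Since $e^2\sqrt3\pi<41$, the Taylor polynomial of $e^{-ik\cdot x}$ of degree $D\ge41s$ has error at most

$$\Big(\frac{e\sqrt3\pi s}{D+1}\Big)^{D+1}\le e^{-D}.$$

The computed samples of $\hat A$ are therefore within $2e^{-K}\|A\|_1$ of the samples of a polynomial of degree at most $Q$. The same holds for $\hat B^*$, and the kernel is within $e^{-K}$ of a polynomial of degree at most $L$.

The right side of (9) is a trilinear form in the three vectors of samples, and it equals (1) on these polynomials. Its norm is $Q^{O(1)}$, because each step, regarded as a map for one pair, has dimensions and coefficients bounded by $Q^{O(1)}$. The total error, including that of the last nonuniform FFT, is thus at most $Q^{O(1)}e^{-K}\|A\|\|B\|$. This is below $\epsilon\|A\|\|B\|$ when $C_0$ is large enough. □

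The remaining lemma handles the noncommutativity of rotations in three dimensions. Summing (8) directly would lose a factor $L$.

**Lemma 2.** *Let $l,L\le Q$. Given the harmonic coefficients of a function $F$ containing only degrees within $L$ of $l$, all the integrals*

$$\int Y_{\lambda\mu}Y_{lm'}F\,du,\qquad|\mu|\le\lambda\le L,\quad|m'|\le l,$$

*can be computed in $O(QL^2\log^2(2L))$ operations.*

**Proof.** Write $Y_{\lambda\mu}=\zeta_\mu(u)G_{\lambda\mu}(u_3)$, where $\zeta_{\pm j}=(u_1\pm iu_2)^j$ for $j\ge0$. For fixed $\mu$, the $G_{\lambda\mu}$ are scaled Gegenbauer polynomials of degree $\lambda-|\mu|$, so they satisfy a three-term recurrence.

Multiplication by $u_1\pm iu_2$ sends each harmonic to a combination of at most two harmonics of adjacent degrees. Each $\zeta_\mu F$ with $|\mu|\le L$ has $O(QL)$ coefficients. We can therefore compute all of them successively in $O(QL^2)$ operations.

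Fix $\mu$ and $m'$. From these coefficients, read off the vector

$$c_{l'}=\int Y_{l'm'}\,\zeta_\mu F\,du,\qquad\max(|m'|,l-L)\le l'\le l+L.$$

Multiplication by $u_3$ acts on $(Y_{l'm'})_{l'\ge|m'|}$ by a real symmetric tridiagonal matrix with nonzero off-diagonal entries. Let $T$ be its restriction to the displayed interval. A path of at most $L$ steps starting at $l$ stays in that interval. Hence, for $\deg G\le L$,

$$G(u_3)Y_{lm'}=\sum_{l'}G(T)_{ll'}Y_{l'm'}.$$

Using the precomputed diagonalization $T=E\operatorname{diag}(z_j)E^{\mathsf T}$, we obtain

$$\int Y_{\lambda\mu}Y_{lm'}F\,du=\sum_jG_{\lambda\mu}(z_j)\,E_{lj}\,(E^{\mathsf T}c)_j.$$

Up to scaling, column $j$ of $E$ lists the values at $z_j$ of the polynomials generated by the recurrence of $T$. One application of (F2) therefore gives $E^{\mathsf T}c$, and a second gives the sums for all $\lambda$. Both have size $O(L)$, and there are $O(QL)$ pairs $(\mu,m')$. □

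## 5. Lower bounds

We now reverse the reduction. Nothing is assumed about how the alignment algorithm works.

**Theorem 2.** *In each geometry, the following hold for sufficiently large $n$.*

*(a) The batch $\mathcal B$ can be evaluated exactly by $O(1)$ calls to the moment problem, preceded and followed by linear maps.*

*(b) For all fixed $\eta,C>0$ there is a $C'$ with the following property. If the matrix entries have modulus at most one, $\mathcal B$ can be evaluated with entrywise error at most $n^{-C}$ by $O(n^\eta)$ calls to the pixel problem with $\epsilon=n^{-C'}$ and $O(n^\eta S)$ further operations.*

**Proof.** We choose new parameters: an even $Q$ and an integer $L\ge1$ with $4L\le Q<n/2$. Put $h=\lfloor Q/(4L)\rfloor$. We single out some *blocks* of a kernel matrix.

- If $p=d$, choose $h$ disjoint groups of $L$ consecutive even integers in $[Q/2,Q]$. Each group defines a block whose rows and columns are the harmonics of those degrees. On the circle, keep only $q>0$.
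- For $(2,3)$ there is one block. Its rows are the even $q\in[0,Q/2]$, and its columns are the harmonics of even degree in $[Q/2,Q]$.

For each array on the first side, take arbitrary numbers $U_\nu[\sigma,s]$, where $1\le\nu\le L$, $0\le s<h$, and $\sigma$ is a row of some block. For each array on the second side, take $V_\nu[\tau,s]$, where $\tau$ is a column of some block. Put $C_\nu=U_\nu V_\nu^{\mathsf T}$.

Different blocks share no rows or columns. Over all pairs, the entries of the $C_\nu$ inside the blocks therefore contain the results of the independent products

$$Lh\times\langle IL,h,JL\rangle,\qquad
L\times\langle\Omega(IQ),h,\Omega(JQ^2)\rangle,\qquad
Lh\times\langle IQL,h,JQL\rangle, \tag{10}$$

in the three geometries. Lemma 3 below recovers these entries from the angular moments $Z_{\nu,\sigma'}$ with $\deg\sigma'$ even and at most $2L-2$. It remains to produce those moments.

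*(a)* Take $Q=2\lfloor n/5\rfloor$ and $L=\lceil W/20\rceil$. Then $O(1)$ copies of (10) cover $\mathcal B$. Let $\ell_1,\dots,\ell_L$ be the Lagrange polynomials for the nodes $1,\dots,L$. We use

$$f(ru)=r^Q\sum_\sigma f_\sigma(r^2)Y_\sigma(u)^*,\qquad
g(rv)=r^Q\sum_\tau g_\tau(r^2)Y_\tau(v),$$

$$P(ru)=r^{2L-2}\ell_\nu(r^2)Y_{\sigma'}(u),$$

where $f_\sigma$ and $g_\tau$ have degree less than $2Lh\le Q/2$. All the harmonics have even degree, so these functions are polynomials in Cartesian coordinates. We have $\deg f,\deg g\le2Q\le n$ and $\deg P\le4(L-1)\le W$.

In polar coordinates, $\mathcal T(P,f,g;R)$ is the angular moment of index $\sigma'$ of the kernel with entries

$$\int\ell_\nu(z)f_\sigma(z)g_\tau(z)\,d\varrho(z). \tag{11}$$

Here $z=r^2$, and $\varrho$ is a positive measure with infinite support that does not depend on the indices. In particular, integration against $\varrho$ is a nondegenerate pairing on polynomials of degree less than $2Lh$.

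Each such polynomial is uniquely $\sum_{s<h}z^{2Ls}c_s(z)$ with $\deg c_s<2L$. Let $g_\tau$ represent, under this pairing, the functional

$$\sum_sz^{2Ls}c_s(z)\ \longmapsto\ \sum_{\nu',s}V_{\nu'}[\tau,s]\,c_s(\nu').$$

Set $f_\sigma(z)=\sum_{\nu',s}U_{\nu'}[\sigma,s]\,z^{2Ls}\ell_{\nu'}(z)$. Since $\deg(\ell_\nu\ell_{\nu'})<2L$, the integral (11) equals $\sum_sU_\nu[\sigma,s]V_\nu[\tau,s]=C_\nu[\sigma,\tau]$. The encoding and decoding are linear, which proves (a).

*(b)* We may assume $\eta<1$. Put $\eta'=\eta/7$, $Q=2\lfloor n^{1-\eta'}\rfloor$ and $L=\lceil Wn^{-\eta'}/4\rceil$. Comparing (10) with (3), we see that $O(n^{6\eta'})$ copies of (10) cover $\mathcal B$. We evaluate each copy with one call and $\tilde O(S)$ further operations.

*Smooth encoding.* Divide $[1,2]$ into $L$ equal intervals. On interval $\nu$, place a rescaled smooth cutoff $\chi_\nu$ that equals one on its middle third. Divide that third into $h$ equal intervals. On these, place rescaled real smooth bumps $\varphi_{\nu s}$ with $\int_{\mathbb R^p}\varphi_{\nu s}(|k|)^2dk=1$. Define

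$$f(ru)=\sum_{\nu,s,\sigma}U_\nu[\sigma,s]\,\varphi_{\nu s}(r)Y_\sigma(u)^*,\qquad
g(rv)=\sum_{\nu,s,\tau}V_\nu[\tau,s]\,\varphi_{\nu s}(r)Y_\tau(v).$$

Take $P(ru)=\chi_\nu(r)Y_{\sigma'}(u)$ if $L\ge2$, and $P=1$ if $L=1$. The bumps have disjoint supports, so

$$\mathcal T(P,f,g;R)=Z_{\nu,\sigma'}(R). \tag{12}$$

*Passage to pixels.* These functions extend smoothly from the cube $[-\pi,\pi]^p$ or $[-\pi,\pi]^d$ to periodic functions. Each bump has width at least $1/Q$. By Bernstein's inequality for the harmonics, the derivatives of order $j$ of $f$ and $g$ are $O_j(n^cQ^j)$, with $c$ absolute. Those of $P$ are $O_j(n^cL^j)$.

Integration by parts shows that, for $j>3$, the moduli of the Fourier coefficients of $f$ and $g$ outside $|x|_\infty\le n$ sum to $O_j(n^{c+3}(Q/n)^j)$. For $L\ge2$ we have $L/W\le n^{-\eta'}$, and those of $P$ outside $|\delta|_\infty\le W$ sum to $O_j(n^{c+3}(L/W)^j)$. For $L=1$ they vanish. As $j$ is arbitrary, all these tails decay faster than any power of $n$.

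Let $\hat A$, $\hat B^*$ and $\tilde P$ be the trigonometric interpolants of $f$, $g$ and $P$ on Cartesian grids with $2n+1$, $2n+1$ and $2W+1$ points per axis. Each interpolation error is at most twice the corresponding tail. Writing $k_z$ for the points of the last grid, we have

$$\mathcal T(\tilde P,\hat A,\hat B^*;R)=\sum_zP(k_z)\,c_z(R),\qquad
c_z(R)=\frac1{(2W+1)^p}\sum_{|\delta|_\infty\le W}X(\delta,R)e^{i\delta\cdot k_z}. \tag{13}$$

Thus the output of the pixel problem determines (12), up to these tails and its own error.

*Cost.* On each of the $Lh\le Q$ shells supporting a bump, $f$ is a known radial factor times an angular function of degree at most $Q$. By (F3) and (F1), its values at the $N'$ Cartesian points in that shell cost $\tilde O(Q^{p-1}+N')$. Summing over the shells and applying an FFT gives $A$ in $\tilde O(n^p)$ operations. Likewise, $B$ costs $\tilde O(n^d)$.

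For each pair and rotation, an FFT gives the $c_z(R)$. For fixed $\nu$, forming (13) for all $\sigma'$ is the transpose of a shell evaluation of degree at most $2L$. All $\nu$ together therefore cost $\tilde O(W^p)$. If $L=1$, we simply read off $X(0,R)$. Applying Lemma 3 for each $\nu$ keeps the total at $\tilde O(S)$.

*Error.* The norms of $A$, $B$ and all the decoding maps are bounded by fixed powers of $n$. Taking $\epsilon$ and the tolerances in (F1) to be $n^{-C'}$, with $C'$ large enough, gives the required accuracy. □

**Lemma 3.** *Let $Q$, $L$ and the blocks be as above, and let $C$ be a kernel of degree at most $Q$ in each variable. Its entries inside the blocks are obtained by a linear map from the values on $\mathcal G$ of its angular moments of even degree at most $2L-2$. This map has norm $n^{O(1)}$ and costs $\tilde O(L^{p-1}|\mathcal G|)$.*

**Proof.** Each moment is a trigonometric polynomial of degree at most $Q<n/2$ in each rotation angle. An FFT and (F3) therefore give its coefficients in (6), (7) or (8), within the stated bounds.

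For $(2,2)$, every entry in a block is one of the coefficients in (6).

For $(2,3)$, the coefficient of $D^l_{mq}$ in $Z_0$ is $y_{lq}C[q,lm]$. Within the block, $l$ and $q$ are even and $0\le q\le l$. By [23, Eqs. 14.5.1 and 14.30.1] and the inequality $\binom{2a}a\ge4^a/(2a+1)$,

$$y_{lq}^2=\frac{2l+1}{4^l}\binom{l+q}{(l+q)/2}\binom{l-q}{(l-q)/2}\ge\frac1{l+1}.$$

We may therefore divide by $y_{lq}$.

For $(3,3)$, take an entry $C[l'm'',lm]$ in a block. Then $\lambda=|l-l'|$ is even and at most $2L-2$. The product formula for spherical harmonics and the orthogonality of the Clebsch–Gordan coefficients [23, §34.3] give

$$\sum_\mu\langle\lambda,\mu;\,l,m''-\mu\,|\,l',m''\rangle\,Y_{\lambda\mu}Y_{l,m''-\mu}=\kappa\,Y_{l'm''},\qquad
\kappa^2=(2\lambda+1)(2l+1)\begin{pmatrix}\lambda&l&l'\\0&0&0\end{pmatrix}^2. \tag{14}$$

The coefficients on the left have modulus at most one. In some order, the numbers $\lambda,l,l'$ have the form $a,b,a+b$. By [23, Eq. 34.3.5],

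$$\begin{pmatrix}a&b&a+b\\0&0&0\end{pmatrix}^2
=\frac{\binom{2a}a\binom{2b}b}{(2a+2b+1)\binom{2a+2b}{a+b}}
\ge\frac1{(2a+1)(2b+1)(2a+2b+1)}.$$

Hence $\kappa^2\ge1/(2l'+1)$.

Multiply the first identity in (14) by $F_{lm}$ and integrate. The right side becomes $\kappa\,C[l'm'',lm]$. The left side becomes a combination of $O(L)$ coefficients from (8). The blocks have $O(Q^3L)$ entries, so this decoding costs $O(Q^3L^2)$. □

## 6. The exponents of rigid alignment

Fix $w\in[0,1]$ and $\alpha,\beta\ge0$, and let $W=\lceil n^w\rceil$, $I=\lceil n^\alpha\rceil$ and $J=\lceil n^\beta\rceil$. Define

$$\begin{aligned}
\xi_{22}&=1+\omega(\alpha+w,\ 1-w,\ \beta+w),\\
\xi_{23}&=\max\{\alpha+\beta+3+2w,\ \ w+\omega(\alpha+1,\ 1-w,\ \beta+2)\},\\
\xi_{33}&=\max\{\alpha+\beta+3+3w,\ \ 1+\omega(\alpha+1+w,\ 1-w,\ \beta+1+w)\}.
\end{aligned}$$

**Theorem 3.** *Fix a geometry, let $\xi=\xi_{pd}$, and let $(a,b,c)$ be the arguments of $\omega$ in its definition. In the cost model of Section 2.2:*

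*(a) The moment problem can be solved in $n^{\xi+o(1)}$ operations, and every algorithm for it needs $\Omega(n^\xi)$.*

*(b) The pixel problem can be solved in $n^{\xi+o(1)}\log^{O(1)}(1/\epsilon)$ operations.*

*(c) Suppose that for some $\xi'<\xi$ and every $C$, the pixel problem with $\epsilon=n^{-C}$ can be solved in $O(n^{\xi'})$ operations. Then there is an $\omega'<\omega(a,b,c)$ such that, for every $C$, products $\langle N^a,N^b,N^c\rangle$ of matrices with entries of modulus at most one can be computed to within $N^{-C}$ in $O(N^{\omega'})$ operations.*

**Proof.** Put $\bar\omega=\omega(a,b,c)$ and write $t=\Theta(n^\vartheta)$, where $\vartheta$ is $1$ or $w$. Since $\bar\omega$ is at least each of $a+b$, $b+c$ and $a+c$, we have $n^\xi=\Theta(S+tn^{\bar\omega})$. Both upper bounds follow from Theorem 1.

Suppose the moment problem is solved in $T$ operations, so that $T=\Omega(S)$. By Theorem 2(a), $\mathcal B$ can be computed with $O(T)$ nonscalar multiplications. The rank of a bilinear map is at most twice this number [16, Ch. 14], so the rank $r$ of $\mathcal B$ is $O(T)$.

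We now follow Schönhage [15]. Let $\mathsf M$ be a single product in $\mathcal B$. Applying a rank-$r$ algorithm for $t\times\mathsf M$ to block matrices gives

$$\operatorname{rank}(t\times\mathsf M^{\otimes(j+1)})
\le\operatorname{rank}(r\times\mathsf M^{\otimes j})
\le\lceil r/t\rceil\operatorname{rank}(t\times\mathsf M^{\otimes j}).$$

Thus $\operatorname{rank}(\mathsf M^{\otimes j})\le t\lceil r/t\rceil^j$. The product $\mathsf M^{\otimes j}$ has dimensions at least $n^{ja},n^{jb},n^{jc}$. Letting $j\to\infty$ gives $n^{\bar\omega}\le\lceil r/t\rceil\le2r/t$, since $r\ge t$. Hence $T=\Omega(tn^{\bar\omega})$, which proves (a).

The hypothesis of (c) implies $S=O(n^{\xi'})$, so $\xi=\vartheta+\bar\omega$. Fix $\xi''\in(\xi',\xi)$. By Theorem 2(b), $\mathcal B$ can be evaluated to any inverse-polynomial accuracy in $O(n^{\xi''})$ operations.

Let $\eta>0$ and $q=n^{\vartheta/(\bar\omega+\eta)}$. A recursive bilinear scheme computes $\langle q^a,q^b,q^c\rangle$ in $O(q^{\bar\omega+\eta})=O(t)$ operations, using linear forms with coefficients of size $q^{O(1)}$. Apply it to block matrices whose blocks have the shapes in $\mathsf M$. The block products form $O(1)$ copies of $\mathcal B$, and the linear operations cost $O(S)$. Rescaling the factors and recombining the results amplify errors by only a fixed power of $n$.

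With $N=qn$, this computes $\langle N^a,N^b,N^c\rangle$ to any inverse-polynomial accuracy at cost

$$O(n^{\xi''})=O\big(N^{(\bar\omega+\eta)\xi''/(\xi+\eta)}\big).$$

The exponent is below $\bar\omega$ when $\eta$ is small. □

To obtain numerical values, we use the bound $\omega\le9/4$ [24] and its rectangular extension [25, 26]. For $a\ge b\ge c>0$, the latter states that $\omega(a,b,c)=a+b$ if $c(a+b)\le ab$, and otherwise

$$\omega(a,b,c)\le a+b+\frac{(c(a+b)-ab)^2}{4abc}=\frac{(ab+bc+ca)^2}{4abc}. \tag{15}$$

**Corollary 1.** *For one pair ($\alpha=\beta=0$):*

*(i) $\xi_{22}=1+2w$ for $w\ge2/3$, $\xi_{23}=3+2w$ for $w\ge0.08$, and $\xi_{33}=3+3w$ for $w\ge0.12$. In these ranges, inverse-polynomial accuracy costs $n^{o(1)}$ operations per pose.*

*(ii) For $w\le2/3$, we have $\xi_{22}\le2+w^2/(4(1-w))$.*

*(iii) At $w=1/2$, $\xi_{22}=1+\omega/2\le17/8$. At $w=0$, $\xi_{23}=\omega(1,1,2)\le25/8$ and $\xi_{33}=1+\omega\le13/4$.*

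*(iv) For two images, and likewise for two volumes, the moment problem has cost $S^{1+o(1)}$ for every $w$ if and only if $\omega=2$.*

**Proof.** Products with a zero argument are immediate. For $(w,1-w,w)$ with $0<w<1$, the condition $c(a+b)\le ab$ on the sorted arguments holds exactly when $w\ge2/3$. Otherwise (15) gives $(2-w)^2/(4(1-w))=1+w^2/(4(1-w))$. This proves (ii) and the first claim of (i).

In the other two geometries, the condition holds for $w\ge1/3$, and the number of poses then dominates. For $w<1/3$, (15) gives

$$w+\omega(1,1-w,2)\le3+w+\frac{(1-3w)^2}{8(1-w)},$$

$$1+\omega(1+w,1-w,1+w)\le3+2w+\frac{(1-3w)^2}{4(1-w)}.$$

The fractions are at most $w$ when $17w^2-14w+1\le0$ and $13w^2-10w+1\le0$, respectively. These inequalities hold on $[0.08,1/3]$ and $[0.12,1/3]$, which completes (i).

Part (iii) follows by substitution and homogeneity, and it gives the necessity of $\omega=2$ in (iv). Conversely, if $\omega=2$, tiling by square matrices shows that $\omega(a,b,c)$ is the sum of the two largest arguments. Then $n^\xi=O(S)$. □

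**Remark.** Aligning many pairs enlarges the range in which the number of poses dominates. For images with $\alpha=\beta\ge\max(0,2-3w)$, the rectangular bound gives a cost of $n^{1+o(1)}W^2$ per pair at inverse-polynomial accuracy. For $w<1/2$, this is less than the number of pixels in one image.

## 7. Extensions

### 7.1. Other kernels

Plane waves enter the algorithm only at the end of Step 4. The rule (9) applies to any kernel that is approximated sufficiently well by a polynomial of degree $L$. An example is a shift combined with a slowly varying change of the contrast transfer function, as considered in [1, §7.1]. Each further kernel costs $O(L^p)$ per pair and rotation, and needs no new matrix products.

### 7.2. Weighted averages and backprojection

Bayesian refinement also needs weighted sums of aligned copies, or backprojections, of an array $A$. For given weights $c(\delta,R)$, such a sum is the gradient of $\sum c(\delta,R)X(\delta,R)$ with respect to $B^*$. Our algorithm computes a bilinear approximation to $X$. By the Baur–Strassen theorem [27], its gradient costs at most a constant factor more. By bilinearity and Theorem 1, the Euclidean error of that gradient is at most $\epsilon\|A\|\sum|c(\delta,R)|$.

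## 8. Conclusion

At high accuracy, computing all inner products over rotations and bounded shifts is equivalent to the batch of matrix products (3), in each of the three geometries. This determines the exponent of the exact problem, in terms of matrix multiplication exponents, for every power-law shift range and number of arrays. It also improves on the standard methods by polynomial factors without fast matrix multiplication.

The results count exact arithmetic operations. We have not implemented the algorithms or analyzed rounding errors, and the polynomial transforms in Lemma 2 would need stabilization in floating point. The lower bounds concern the whole grid of inner products. They do not apply to finding only the best pose, or to a fixed accuracy such as $\epsilon=10^{-2}$.

## References

[1] A. Rangan, M. Spivak, J. Andén and A. Barnett. Factorization of the translation kernel for fast rigid image alignment. *Inverse Problems* 36, 2020. arXiv:1905.12317.

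[2] S. Scheres. RELION: implementation of a Bayesian approach to cryo-EM structure determination. *J. Struct. Biol.* 180, 2012.

[3] L. Joyeux and P. Penczek. Efficiency of 2D alignment methods. *Ultramicroscopy* 92, 2002.

[4] E. Katchalski-Katzir et al. Molecular surface recognition: determination of geometric fit between proteins and their ligands by correlation techniques. *PNAS* 89, 1992.

[5] J. Kovacs and W. Wriggers. Fast rotational matching. *Acta Cryst. D* 58, 2002.

[6] O. Mickelin, Y. Shi, A. Singer and E. Verbeke. Fast rigid rotational alignment of voxelized 3-D density maps in sliced Wasserstein distance. arXiv:2610.39214.

[7] A. Barnett, L. Greengard, A. Pataki and M. Spivak. Rapid solution of the cryo-EM reconstruction problem by frequency marching. *SIAM J. Imaging Sci.* 10, 2017.

[8] J. Kovacs, P. Chacón, Y. Cong, E. Metwally and W. Wriggers. Fast rotational matching of rigid bodies by fast Fourier transform acceleration of five degrees of freedom. *Acta Cryst. D* 59, 2003.

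[9] A. Punjani, J. Rubinstein, D. Fleet and M. Brubaker. cryoSPARC: algorithms for rapid unsupervised cryo-EM structure determination. *Nat. Methods* 14, 2017.

[10] F. Kruse, V. Debarnot, V. Kishore and I. Dokmanić. Fast volume alignment by frequency-marched Newton method. arXiv:2603.15285.

[11] A. Rangan. Radial-recombination for rigid rotational alignment of images and volumes. arXiv:2202.07235.

[12] M. Giammar, B. Lucas and A. Strang. A fast diagonalization algorithm to enable singular value decomposition of large matrices for efficient template matching. arXiv:2608.10029.

[13] T. Stockham. High-speed convolution and correlation. *AFIPS Spring Joint Computer Conference*, 1966.

[14] H. Cohn and C. Umans. A group-theoretic approach to fast matrix multiplication. *FOCS*, 2003.

[15] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.* 10, 1981.

[16] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

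[17] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23, 1983.

[18] A. Dutt and V. Rokhlin. Fast Fourier transforms for nonequispaced data. *SIAM J. Sci. Comput.* 14, 1993.

[19] A. Barnett, J. Magland and L. af Klinteberg. A parallel nonuniform fast Fourier transform library based on an "exponential of semicircle" kernel. *SIAM J. Sci. Comput.* 41, 2019.

[20] J. Driscoll, D. Healy and D. Rockmore. Fast discrete polynomial transforms with applications to data analysis for distance transitive graphs. *SIAM J. Comput.* 26, 1997.

[21] J. Driscoll and D. Healy. Computing Fourier transforms and convolutions on the 2-sphere. *Adv. Appl. Math.* 15, 1994.

[22] P. Kostelec and D. Rockmore. FFTs on the rotation group. *J. Fourier Anal. Appl.* 14, 2008.

[23] *NIST Digital Library of Mathematical Functions*.

[24] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

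[25] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

[26] A. Amanov, M. van den Berg and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, Theorem 1.2.

[27] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
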